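\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\nr}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\On}{\mathbb{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Polar}{Polar}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\tr}{tr}

\title{Exact Dictionary Learning under Adversarial Sparse Corruptions\\ via $\ell_4$-norm Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
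\maketitle

\begin{abstract}
Dictionary learning looks for a basis in which the data are sparse. We study it when an adversary overwrites a constant fraction of every row of the data matrix, so that every sample may be damaged and some may be replaced altogether. Such an adversary can make all samples orthogonal to a linear number of atoms, which defeats $\ell_p$-norm maximization for every $p$. We prove that the whole dictionary can nevertheless be recovered exactly, in polynomial time and without an initial guess. The result holds for Bernoulli-Gaussian codes of any fixed density $\theta<1$ and for every $n\times n$ orthogonal dictionary that obeys an uncertainty principle, as a random one does. It needs $O(n^2\log n)$ samples. If adversarial dense noise is also present, the error is proportional to the noise level, and the corruptions add nothing to it. The algorithm alternates between repairing the data and searching again for the atoms that the repair has uncovered. Both steps use semidefinite relaxations of $\ell_4$-norm maximization.
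\end{abstract}

\section{INTRODUCTION}
In \emph{dictionary learning} \cite{olshausen} we observe a matrix $Y\approx D_0X$ and wish to find the basis $D_0$ and the sparse codes $X$. For a square dictionary and clean data, polynomial-time algorithms are known even when a constant fraction of the entries of $X$ is nonzero \cite{sun,bai}. A particularly simple approach maximizes $\|AY\|_p^p$ over orthogonal matrices $A$. It was proposed for $p=4$ by Zhai et al.\ \cite{zhai} and for all integers $p>2$ by Shen, Xue, Zhang, Letaief and Lau \cite{shen}.

A main argument for this approach is robustness. Shen et al.\ prove that its global maximizers tolerate Gaussian noise. They also consider \emph{sparse corruptions}, which model dead pixels, occlusions and failed sensors, but they treat these only by experiments with random errors. For related problems the theory of sparse corruptions is well developed. A constant fraction of gross errors can be removed exactly when the dictionary is known \cite{li,nguyen}, or when the clean matrix has low rank \cite{candes,chandra}. Here the dictionary is unknown and the clean matrix has full rank.

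Sparse corruptions are harder than outliers or small noise. They can touch every sample, so discarding samples does not remove them. They can also cancel a linear number of atoms from every sample, so an estimator that is merely stable will miss those atoms. This raises three questions.
\begin{itemize}
\item Can a formulation of the $\ell_p$ type withstand adversarial sparse corruptions?
\item Can the dictionary be recovered \emph{exactly}, in polynomial time, when a constant fraction of the entries is corrupted?
\item What does this cost in sparsity and in samples?
\end{itemize}

\subsection{Contributions}
\begin{itemize}
\item We give a polynomial-time algorithm that recovers an incoherent orthogonal dictionary exactly when an arbitrary $\vartheta$-fraction of every row of the data is overwritten (Theorem \ref{thm:main}). The constant $\vartheta>0$ does not depend on the dimension. To our knowledge, no such guarantee was known at any sparsity level.
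\item The guarantee holds for every fixed code density $\theta<1$, with $O(n^2\log n)$ samples. It handles outliers and adversarial dense noise at the same time. For comparison, the bound of \cite{shen} needs at least $n^{5/2}$ samples at constant density, and it concerns global maximizers.
\item We show that no formulation whose objective is a function of $AY$ has this property (Proposition \ref{prop:fail}).
\end{itemize}
The constants are not optimized. Our $\vartheta$ is very small and the running time has a large exponent, so we do not report experiments.

\subsection{Notations and Terminologies}
\paragraph{Norms:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $M^*$ is the transpose. Data matrices have $r$ columns, written in lower case, and $\Eh$ is the average over these columns. We put $\nr{M}=r^{-1/2}\|M\|_F$. For a set $F$ of positions or of samples, $M_F$ equals $M$ on $F$ and is zero elsewhere.

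\paragraph{Orthogonal matrices:} $\mathrm{SP}(n)\subset\On(n)$ is the group of signed permutations, and $\dist(D,D')=\min_{\Pi\in \mathrm{SP}(n)}\|D-D'\Pi\|_F$. A nearest matrix to $M$ with orthonormal rows is denoted by $\Polar(M)$. Thus $\|\Polar(M)-Q\|_F\le2\|M-Q\|_F$ whenever $Q$ has orthonormal rows.

\paragraph{Sparsity:} A \emph{line} is a row or a column. A matrix is \emph{$\beta$-sparse} if at most a $\beta$-fraction of each line is nonzero. The \emph{$\beta$-top} of a line of length $\ell$ consists of its $\lfloor\beta \ell\rfloor$ entries of largest magnitude, with ties broken by index. The operator $\Top_\beta$ retains the entries that lie in the $\beta$-top of both their row and their column, and sets the others to zero.

\paragraph{Distributions:} A $\mathcal{BG}(\theta)$ variable is standard Gaussian with probability $\theta$ and is zero otherwise.

\section{DICTIONARY LEARNING UNDER SPARSE CORRUPTIONS}
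This section describes the model, shows why direct maximization fails, and states the main theorem.

\subsection{Problem Formulation}
We observe
\begin{equation}\label{eq:model}
Y=D_0X+S+E\in\R^{n\times r}.
\end{equation}
Here $D_0=[d_1,\dots,d_n]\in\On(n)$, and $X$ has i.i.d.\ $\mathcal{BG}(\theta)$ entries. The corruption $S$ has at most $\vartheta r$ nonzero entries in each row. Their positions and values are arbitrary, and nothing is assumed about the columns of $S$. The dense noise $E$ is arbitrary subject to $\nr{E}\le\sigma$. Both $S$ and $E$ may depend on $D_0$ and $X$. Some limit per row is necessary, since an adversary who controls two whole rows of $Y$ can rotate the corresponding rows of $D_0$.

If $D_0=I$, codes cannot be told apart from corruptions. As in the case of a known dictionary, we exclude this by an uncertainty principle. We call $D_0$ \emph{$\alpha$-incoherent} if
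\begin{equation}\label{eq:up}
\sum_{j\in J}\ip{d_j}{h}^2\ge\alpha^2\|h\|^2
\qquad\text{whenever }\|h\|_0\le\alpha n\text{ and }|J|\ge\frac{1-\theta}{2}\,n .
\end{equation}

\begin{lem}[Most dictionaries are incoherent]\label{lem:haar}
For every $\theta\in(0,1)$ there is $\alpha>0$ such that a Haar-distributed $D_0\in\On(n)$ is $\alpha$-incoherent with probability at least $1-2e^{-n/4}$.
\end{lem}

\subsection{Limits of direct maximization}
The next statement covers $\ell_p$ maximization, $\ell_1$ minimization, and their truncated or trimmed variants.

\begin{prop}\label{prop:fail}
Let $4\le m\le\vartheta n/4$ and $r\ge2/\vartheta$. For almost every $D_0$ and every $X$, there is a $\vartheta$-sparse $S$ such that all columns of $Y=D_0X+S$ are orthogonal to $d_1,\dots,d_m$. For every continuous function $\Psi$, the problem $\max_{A\in\On(n)}\Psi(AY)$ then has a global maximizer $\hat A$ with $\dist(\hat A^*,D_0)^2\ge(m-3)/2$.
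\end{prop}

\begin{rem}
Lemma \ref{lem:haar} and Proposition \ref{prop:fail} are proved in Section \ref{sec:tech}.
\end{rem}

\subsection{Exact recovery}
Our main result recovers even the atoms that have been cancelled in this way.

\begin{thm}\label{thm:main}
For all $\theta,\alpha\in(0,1)$ there are constants $\vartheta>0$ and $C_0$, and a randomized algorithm, with the following property. Let $n\ge2$ and $C_0n^2\log n\le r\le e^{n/C_0}$. With probability at least $1-r^{-1}$ over $X$, the following holds simultaneously for every $\alpha$-incoherent $D_0\in\On(n)$, every $S$ with at most $\vartheta r$ nonzero entries per row, every $0<\sigma\le\sqrt n/C_0$, and every $E$ with $\nr{E}\le\sigma$.

Given $Y=D_0X+S+E$ and $\sigma$, the algorithm runs in time polynomial in the size of $Y$ and in $\log(2+1/\sigma)$. With probability at least $1-r^{-1}$ over its own randomness, it returns $\hat D\in\On(n)$ and $\hat X$ such that
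\[
\|\hat D-D_0\Pi\|_F\le C_0\sigma,
\qquad
\nr{(\hat X-\Pi^*X)_{\cI}}\le C_0\sigma
\]
for some $\Pi\in\mathrm{SP}(n)$ and some set $\cI$ of at least $0.99r$ samples.
\end{thm}

\begin{rem}
If $E=0$, every small $\sigma>0$ is admissible. So $L$ correct bits of \emph{every} atom are obtained in time polynomial in $L$ and the input size, which is what we mean by exact recovery. Some codes must be given up, because $S$ may replace whole samples. The linear dependence on $\sigma$ is optimal, since the noise $E=(D'-D_0)X$ imitates a nearby dictionary $D'$ and has $\nr{E}=O(\|D'-D_0\|_F)$. As $\nr{D_0X}\approx\sqrt{\theta n}$, the theorem permits a constant noise-to-signal ratio. The proof is in Section \ref{sec:proofmain}.
\end{rem}

\section{A POLYNOMIAL-TIME ALGORITHM}
We first introduce two convex relaxations, then build the algorithm from them, and finally explain why it converges. All parameters are powers of one constant $\rho>0$, which is chosen small enough in terms of $\theta$ and $\alpha$:
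\begin{equation}\label{eq:par}
\xi=\rho^8,\quad \tau=\xi^6,\quad \nu=\tau^2,\quad \beta=\nu^8,\quad \eps=\beta^2,\quad \gamma=\eps^{10},\quad \vartheta=\eps^{20}.
\end{equation}
The letters $C,c$ denote positive constants that depend on $\theta$ and $\alpha$ but \emph{not} on $\rho$. The constant $C_0$ is chosen last, so $n$ is large in terms of $\rho$.

We call $X$ \emph{regular} if it has the six empirical properties listed in Section \ref{sec:regular}. They hold with probability at least $1-r^{-1}$, and we assume them in all the lemmas of this section.

\subsection{Two relaxations of $\ell_4$-norm maximization}
Let $T$ be a fully symmetric tensor of order four on $\R^m$. We also view it as a multilinear form and as an $m^2\times m^2$ matrix, which acts by $T[M]_{ij}=\sum_{k,l}T_{ijkl}M_{kl}$. If $T\succeq0$, then $f_T(z)=T(z,z,z,z)$ is nonnegative. It is also convex, since its second derivative in direction $h$ is $12T(z,h,z,h)\ge0$. Its Moreau envelope
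\[
F_{T,\lambda}(y)=\min_z\big\{f_T(z)+\lambda\|z-y\|^2\big\}
\]
is therefore efficiently computable. As a minimum of affine functions of $T$, it is \emph{concave} in $T$. We will maximize it over the convex sets
\[
\mathcal T=\{T\text{ on }\R^n:\ T\succeq0,\ \tr T=1\},\qquad
\mathcal K_m=\{T\text{ on }\R^m:\ 0\preceq T\preceq I,\ T[I]=I\}.
\]
The first set contains $a^{\otimes4}$ for every unit vector $a$, so it relaxes the sphere. The second contains $\sum_jq_j^{\otimes4}$ for every orthonormal basis $(q_j)$, so it relaxes the orthogonal group. The ellipsoid method solves these programs to accuracy $2^{-L}$ in time polynomial in $L$ and the input size \cite{gls}. We write the proofs for exact solutions and exact singular value decompositions. Each inequality that uses them tolerates a small additive error.

Algorithm \ref{alg:relax} solves the second relaxation. It rounds the solution by Gaussian contractions, following \cite{mss,schramm}, and by the generalized power method (GPM) \cite{journee}.

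\begin{algorithm}[ht]
\caption{$\textsc{Relax}(\tilde Y)$, for $\tilde Y\in\R^{m\times r}$}\label{alg:relax}
\begin{algorithmic}[1]
\State Let $T$ maximize $\Eh F_{T,\lambda_0}(\tilde y)$ over $\mathcal K_m$, where $\lambda_0=60/(1-\theta)$.
\For{each of polynomially many independent standard Gaussian matrices $G\in\R^{m\times m}$}
\State Let $u$ be a unit eigenvector of $T[G]$ for its largest eigenvalue. Skip this $G$ if $f_T(u)<1/2$.
\State Replace $u$ by $u^+=\nabla f_T(u)/\|\nabla f_T(u)\|$ as long as $\|u^+-u\|>\sqrt\gamma$.
\State Put $u$ on a list if $f_T(u)^{1/4}\ge0.99$.
\EndFor
\State Scan the list. Accept $u$ if its projection on the span of the vectors accepted so far has norm at most $0.02$.
\State \Return $\Polar$ of the $m\times m$ matrix whose columns are the accepted vectors, padded with zeros.
\end{algorithmic}
\end{algorithm}

\begin{lem}[Approximate recovery]\label{lem:relax}
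Let $X^J$ consist of any $m$ rows of $X$, let $Q\in\On(m)$, and let $\nr{\tilde Y-QX^J}\le\eta$. With $(2m)^C\log(2/\pi)$ Gaussian draws, Algorithm \ref{alg:relax} returns $\hat Q$ such that
\[
\dist(\hat Q,Q)^2\le C(\eta^2+\gamma m)
\]
with probability at least $1-\pi$.
\end{lem}

\begin{rem}
The proof is in Section \ref{sec:relax}. On its own, this lemma may leave a constant fraction of the atoms completely wrong.
\end{rem}

\subsection{Algorithm for corrupted data}
The algorithm keeps an estimate $A$ of $D_0^*$, an estimate $\hat S$ of $S$, and an error scale $\delta$. Algorithm \ref{alg:repair} tests two properties of the clean data on $Y-\hat S$. The first is that the fourth moment is bounded in every direction. The second is that the codes are sparse. A failed test yields a correction, together with a score for each sample. Below, $\mathcal P$ is the projection onto $\{A:\|A\|\le1\}$ and $N=\lceil5\nu^{-2}\rceil$.

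\begin{algorithm}[ht]
\caption{$\textsc{Repair}(A,\hat S,\delta)$}\label{alg:repair}
\begin{algorithmic}[1]
\For{$i=1,\dots,N$}
\State Let $T$ maximize $\Eh F_{T,\lambda}(y-\hat s)$ over $\mathcal T$, where $\lambda=(\nu\delta)^{-2}$.
\State Let column $v_t$ of $V$ be the minimizer that defines $F_{T,\lambda}(y_t-\hat s_t)$.
\If{$\Eh F_{T,\lambda}(y-\hat s)>18$}\Comment{moment step}
\State Give sample $t$ the score $F_{T,\lambda}(y_t-\hat s_t)$.
\State $\hat S\gets\Top_\beta(Y-V)$.
\Else\Comment{code step}
\State $U\gets AV$. Call an entry \emph{discarded} if $|U_{jt}|\le\tau$ and $\Top_{\theta+\xi}$ does not retain it.
\State Let $R$ equal $U$ on the discarded entries and zero elsewhere.
\State \textbf{if} $\nr{R}\le\rho\delta$ \textbf{then return} $(A,\hat S,V)$.
\State Give sample $t$ the score $\sum_jR_{jt}^2$, and put $\bar R=\nu^2\delta R/(\rho\nr{R})$.
\State $(A,\hat S)\gets\big(\mathcal P(A-\bar RV^*/r),\ \Top_\beta(\hat S+A^*\bar R)\big)$.
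\EndIf
\State Mark one sample, drawn with probability proportional to its score.
\EndFor
\State \Return ``failure'' and the marked samples.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} is the complete method. After each repair it keeps the rows of $A$ that produce sparse codes, and it learns the remaining atoms afresh in their orthogonal complement.

\begin{algorithm}[ht]
\caption{Dictionary learning under sparse corruptions}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\hat S_0$ equal $Y$ on the $\vartheta$-top of each row and zero elsewhere.
\State $A\gets\textsc{Relax}(Y-\hat S_0)^*$,\quad $\hat S\gets\Top_\beta(\hat S_0)$,\quad $\delta\gets\eps^4\sqrt n$.
\While{$\eps\delta\ge\sigma$}
\State Call $\textsc{Repair}(A,\hat S,\delta)$. If it fails, undo its updates, \emph{delete} the marked samples by setting their columns in $Y$ and $\hat S$ to zero, and call it again. Let $(A,\hat S,V)$ be the first successful output.
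\State Call a row $a_j^*$ of $A$ a \emph{candidate} if $\|a_j\|\ge1/2$ and at most $(\theta+\xi)r$ entries of $a_j^*V$ exceed $\tau$ in magnitude.
\State Let $\cG$ be a maximal set of candidates whose pairwise cosines are at most $1/2$ in magnitude.
\State Let $A_1$ be $\Polar$ of the matrix with rows $a_j^*/\|a_j\|$, $j\in\cG$.
\State Let the rows of $B$ complete those of $A_1$ to an orthonormal basis ($B$ may be empty).
\State $A\gets[A_1;\ \textsc{Relax}(BV)^*B]$,\quad $\delta\gets\delta/2$.
\EndWhile
\State \Return $\hat D=A^*$ and $\hat X=A(Y-\hat S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Global convergence}\label{sec:conv}
We analyze one round, so $\sigma/\eps\le\delta\le\eps^4\sqrt n$. Fix a set $\cI$ of at least $(1-\eps)r$ undeleted samples, each with at most $\eps n$ corrupted entries. We call them \emph{inliers}. The algorithm does not know $\cI$. Put
\[
Z=D_0X,\qquad \Delta=A-D_0^*,\qquad H=(S-\hat S)_{\cI},\qquad W=(V-Z)_{\cI},\qquad \Phi=\|\Delta\|_F^2+\nr{H}^2 .
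\]
We call $(A,\hat S)$ \emph{admissible} if $\|A\|\le1$, $\hat S$ is $\beta$-sparse, and $\Phi\le50\delta^2$.

The main difficulty is that $\delta$ can be of order $\sqrt n$. Then $A$ can be wrong on a subspace of dimension about $\delta^2$, and it need not be incoherent. A corruption in that subspace could pass for a code. The next lemma shows that the moment test prevents this: only a small part of the remaining error can lie in \emph{any} subspace of that dimension.

\begin{lem}[Corruptions cannot hide]\label{lem:hide}
Let $(A,\hat S)$ be admissible, and suppose that $\Eh F_{T,\lambda}(y-\hat s)\le18$. Then $\nr{W-H}\le5\nu\delta$, and every matrix $M$ with $\|M\|\le2$ satisfies
\begin{equation}\label{eq:hide}
\nr{MW}^2\le C\nu^2\delta\,(\delta+\|M\|_F).
\end{equation}
\end{lem}

As a consequence, each correction either reduces the error or gives most of its score to samples outside $\cI$.

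\begin{lem}[Progress or detection]\label{lem:descent}
Start Algorithm \ref{alg:repair} at an admissible pair with $\Phi\le2\delta^2$. Then all its iterates are admissible. If it fails, then in at least one iteration the inliers receive less than half of the total score.
\end{lem}

When both tests are passed, the error drops by a constant factor. There is no additive term, and this is what makes the recovery exact.

\begin{lem}[Contraction]\label{lem:contract}
Suppose that Algorithm \ref{alg:repair} returns $(A,\hat S,V)$ with $(A,\hat S)$ admissible.
\begin{enumerate}
\item There is a set $\mathcal L$ of at most $C\delta^2r/(\nu^2n)$ samples such that $\nr{H_{\cI\setminus\mathcal L}}\le C\rho\delta$.
\item If the call to \textsc{Relax} meets the guarantee of Lemma \ref{lem:relax}, the matrix $A$ at the end of the round satisfies $\dist(A^*,D_0)\le C\rho\delta$.
\end{enumerate}
\end{lem}

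\begin{rem}
These three lemmas are proved in Section \ref{sec:proofs}. The bound on $|\mathcal L|$ decays geometrically with $\delta$, so we can afford to give up the sets $\mathcal L$ of all rounds.
\end{rem}

\section{RELATED WORKS}
\paragraph{$\ell_p$-based dictionary learning:} The closest works are \cite{shen} and \cite{zhai2}. The latter analyzes the $\ell_4$ objective under Gaussian noise, random outliers and random sparse corruptions. Neither proves exact recovery from corrupted data. Jin \cite{jin} showed that the entrywise $\ell_4$-norm has no spurious local maxima on $\On(n)$. Xue, Lau and Cai \cite{xue} combine $\ell_3$ maximization with an $\ell_1$ refinement and prove exact recovery of one atom from clean data. Earlier guarantees for clean data include \cite{spielman,sun,bai}.

\paragraph{Robust dictionary learning:} Gribonval, Jenatton and Bach \cite{gribonval} show that a local minimum stays near the truth under noise and outliers. Bhaskara and Tai \cite{bhaskara} fit data with outlying columns by a larger dictionary, without identifying the true one. The methods of \cite{bks,mss,schramm} recover atoms approximately when the moment tensor has a small error in spectral norm, a condition that the corruption in Proposition \ref{prop:fail} violates. Our set $\mathcal K_m$ and its rounding are adapted from \cite{mss,schramm}. Certified moment bounds \cite{kss} and the removal of samples by score \cite{dkk} come from robust statistics, where most samples are assumed to be clean. Envelopes of a loss function are a standard tool in distributionally robust learning \cite{sinha}.

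\paragraph{Sparse corruptions:} Exact correction of gross errors with a known dictionary is studied in \cite{li,nguyen,studer}. The low-rank counterpart is robust PCA \cite{candes,chandra}. Lemma \ref{lem:hide} plays the role of rank-sparsity incoherence there. Here, however, the subspace is arbitrary and may have linear dimension, and the algorithm enforces the required property itself. The operator $\Top_\beta$ is taken from Yi et al.\ \cite{yi}, and thresholding at an enlarged sparsity level follows \cite{jain}.

\section{CONCLUSIONS}
An incoherent orthogonal dictionary can be learned exactly in polynomial time after a constant fraction of every row of the data has been overwritten. The $\ell_4$-norm serves twice: maximizing it finds atoms, and bounding it keeps corruptions from hiding among the atoms not yet found. We have not determined the largest tolerable $\vartheta$. Non-orthogonal and overcomplete dictionaries also remain open. The usual preconditioning does not settle the non-orthogonal case, because it destroys the sparsity of $S$.

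\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Regular Codes}\label{sec:regular}
For a column $x$ of $X$, let $\chi\in\{0,1\}^n$ indicate its zero entries, and put $\bar\chi=\chi-(1-\theta)\mathbf 1$. Let $\zeta_j$ be the minimizer of $z^4+\lambda_0(z-x_j)^2$. Put $s_0=\E\zeta_1^2$ and $\Gamma=\zeta\zeta^*-s_0I$, viewed as a vector in $\R^{n^2}$. We call $X$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] In every line of $X$, the fraction of nonzero entries is within $\gamma$ of $\theta$. For every $s>0$, the fraction of entries with $0<|x|\le s$ is at most $s+\gamma$.
\item[(R2)] $\Eh f_T(x)\le8$ for all $T\in\mathcal T$.
\item[(R3)] $\Eh\chi_j(k^*x)^2\ge(\theta(1-\theta)-\gamma)\|k\|^2$ for all $j$ and all $k\in\R^n$ with $k_j=0$.
\item[(R4)] $r^{-1}\sum_{t\in I}(\bar\chi_t^*Mx_t)^2\le C\sqrt\beta\,\|M\|_F^2$ for all $M\in\R^{n\times n}$ and all sets $I$ of at most $2\beta r$ samples.
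\item[(R5)] If $a\in\R^n$ is at distance at least $\xi^2$ from every coordinate axis, then $|a^*x_t|>2\tau$ for at least $(\theta+\theta(1-\theta)/2)r$ samples.
\item[(R6)] $\|\Eh\Gamma\Gamma^*-\E\Gamma\Gamma^*\|\le\gamma$.
\end{itemize}
Lemma \ref{lem:regular} shows that $X$ is regular with probability at least $1-r^{-1}$. Regularity and incoherence are unchanged if $(D_0,X)$ is replaced by $(D_0\Pi,\Pi^*X)$ with $\Pi\in\mathrm{SP}(n)$. We call this \emph{relabeling}.

An $n\times r$ matrix $V$ is \emph{tame} if $\Eh(a^*v)^4\le200\|a\|^4$ for all $a$. Since $\mathcal T$ is invariant under orthogonal maps, (R2) also holds for $Z=D_0X$, and both $X$ and $Z$ are tame. Let $V$ be tame, and let $F$ contain at most $\varphi r$ positions in each row. The Cauchy--Schwarz inequality, applied in each row, gives
\begin{equation}\label{eq:spread}
\nr{(MV)_F}\le4\varphi^{1/4}\|M\|_F\qquad\text{for every }M.
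\end{equation}
With $\varphi=1$ we get $\nr{MV}\le4\|M\|_F$ and $\|V\|\le4\sqrt r$.

\section{Correctness of the Relaxation}\label{sec:relax}
This section proves Lemma \ref{lem:relax}. The algorithm is equivariant under orthogonal maps, so we take $Q=I$. We write $x,\zeta,\Gamma$ for the restrictions to the coordinates in $J$. Let $T_0=\sum_je_j^{\otimes4}$, let $T$ be the computed maximizer, and put
\[
\mu_j=1-T_{jjjj}\ge0,\qquad \mu=\sum_j\mu_j .
\]

\subsection{The maximizer is close to $T_0$}
We first check that $\zeta_j$ has positive kurtosis. It satisfies $x_j=\zeta_j+2\zeta_j^3/\lambda_0$. Hence $0\le|x_j|-|\zeta_j|\le2|x_j|^3/\lambda_0$, and $\zeta_j^4\ge x_j^4-8x_j^6/\lambda_0$ by convexity. Therefore
\[
\kappa:=\E\zeta_j^4-3s_0^2\ge3\theta-120\theta/\lambda_0-3\theta^2=\theta(1-\theta).
\]

Write a column of $\tilde Y$ as $\tilde y=x+w$. We have $\nabla f_{T_0}(\zeta)=2\lambda_0(x-\zeta)$. By convexity, every $h$ satisfies
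\[
f_{T_0}(\zeta+h)+\lambda_0\|\zeta+h-\tilde y\|^2\ge f_{T_0}(\zeta)+\lambda_0\|\zeta-\tilde y\|^2-2\lambda_0\ip{w}{h}+\lambda_0\|h\|^2 .
\]
Thus $F_{T_0,\lambda_0}(\tilde y)\ge f_{T_0}(\zeta)+\lambda_0\|\zeta-\tilde y\|^2-\lambda_0\|w\|^2$. By definition, $F_{T,\lambda_0}(\tilde y)\le f_T(\zeta)+\lambda_0\|\zeta-\tilde y\|^2$. Since $T$ is a maximizer, averaging gives
\[
\Eh\,[f_{T_0}(\zeta)-f_T(\zeta)]\le\lambda_0\eta^2 .
\]

Because $T[I]=T_0[I]=I$, we have $f_{T_0}(\zeta)-f_T(\zeta)=\ip{T_0-T}{\Gamma\Gamma^*}$. Both tensors are positive semidefinite with trace $m$. So by (R6), replacing $\Eh$ by $\E$ changes the left side by at most $2\gamma m$. The $\zeta_j$ are independent and symmetric, so $\E f_T(\zeta)=\kappa\sum_jT_{jjjj}+3s_0^2m$. It follows that
\begin{equation}\label{eq:mu}
\mu\le(\lambda_0\eta^2+2\gamma m)/\kappa .
\end{equation}
Moreover $\|T\|_F^2\le\tr T=m$, which gives $\|T-T_0\|_F^2\le2\mu$.

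\subsection{Rounding}
The function $f_T$ is convex, even and homogeneous of degree four. So $f_T^{1/4}$ is a seminorm, and it is at most $\|\cdot\|$. The matrix $\Sigma_j=T[e_je_j^*]$ is positive semidefinite with trace one, and its $(j,j)$ entry is $1-\mu_j$. Hence $T(e_j,v,e_j,v)\le\mu_j$ for unit $v\perp e_j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|T(e_j,v,w,z)|\le\sqrt{\mu_j}\qquad\text{for unit }v,w,z\text{ with }v\perp e_j .
\end{equation}
Call $j$ \emph{good} if $\mu_j\le10^{-8}$. All but $C\mu$ indices are good. For a unit vector $u$, put $s_j(u)=(1-u_j^2)^{1/2}$, and say that $u$ is \emph{near} $j$ if $s_j(u)\le1/2$. A vector is near at most one index.

\paragraph{The GPM step.} Convexity and $\|\nabla f_T(u)\|\ge4f_T(u)$ give $f_T(u^+)-f_T(u)\ge2f_T(u)\|u^+-u\|^2$. As $1/2\le f_T\le1$ along the iteration, it stops within $1/\gamma$ steps.

Let $u$ be near a good $j$. Up to sign, $u=ce_j+sv$ with $v\perp e_j$ a unit vector, $s=s_j(u)$ and $c\ge\sqrt3/2$. Expanding and using \eqref{eq:cs}, we get
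\[
|T(u,u,u,w)|\le3\sqrt{\mu_j}+s^3\quad(w\perp e_j\text{ unit}),\qquad
T(u,u,u,e_j)\ge c^3(1-\mu_j)-3\sqrt{\mu_j}\ge0.6 .
\]
So $s_j(u^+)\le5\sqrt{\mu_j}+s/2$, and $u^+$ is again near $j$. At termination, $s_j(u)\le s_j(u^+)+\sqrt\gamma$. Thus every terminal vector near a good $j$ satisfies
\begin{equation}\label{eq:fine}
s_j(u)\le10\sqrt{\mu_j}+2\sqrt\gamma .
\end{equation}
Such a vector is within $0.002$ of $\pm e_j$, and so it is put on the list.

\paragraph{Every good index appears.} The matrix $T[G]$ is a symmetric Gaussian series. Its variance $\E\,T[G]^2$ is the partial trace of $T^2$, which is at most $I$ because $T^2\preceq T$. Hence $\E\|T[G]\|\le\omega:=\sqrt{2\log(2m)}$ \cite[Theorem 4.1.1]{tropp}.

Fix a good $j$ and write $T[G]=G_{jj}\Sigma_j+T[G']$, where $G'$ is independent of $G_{jj}$. By the inequalities of Jensen and Markov, $\|T[G']\|\le2\omega$ with probability at least $1/2$. So with probability at least $(2m)^{-C}$ we have both this bound and $G_{jj}\ge20\omega$. In that case the leading eigenvector satisfies $u^*\Sigma_ju\ge1-\mu_j-0.2\ge0.79$. Cauchy--Schwarz gives $f_T(u)\ge0.79^2>1/2$. Also $\sqrt{0.79}\le|u_j|+\sqrt{\mu_j}$, so $u$ is near $j$. With the stated number of draws, the list therefore contains a vector near every good index, with probability at least $1-\pi$.

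\paragraph{Selection.} Apply the Gram--Schmidt process to the accepted vectors. Each accepted $u$ gives a unit vector $q$ with $\|q-u\|\le0.021$, so $f_T(q)\ge0.969^4\ge0.88$. If $u$ is near no index, then $f_{T_0}(q)\le\max_jq_j^2\le0.79$. The tensors $q^{\otimes4}$ are orthonormal and $\|T-T_0\|_F^2\le2\mu$. By Bessel's inequality, at most $C\mu$ accepted vectors are near no index.

Two vectors near the same index have inner product at least $1/2$ in magnitude, so they are not both accepted. Let $\mathcal J$ be the set of good indices that have an accepted vector near them. Then at most $|\mathcal J|+C\mu$ vectors are accepted. Let $P$ be the projection onto their span. By \eqref{eq:fine},
\[
\sum_{j\notin\mathcal J}\|Pe_j\|^2=\tr P-\sum_{j\in\mathcal J}\|Pe_j\|^2\le C(\mu+\gamma m).
\]
If a good $j$ is not in $\mathcal J$, then a list vector within $0.002$ of $\pm e_j$ was rejected, so $\|Pe_j\|\ge0.018$. Hence $m-|\mathcal J|\le C(\mu+\gamma m)$. Together with \eqref{eq:fine}, this puts the padded matrix within squared Frobenius distance $C(\mu+\gamma m)$ of a signed permutation. Taking $\Polar$ and using \eqref{eq:mu} proves Lemma \ref{lem:relax}. \qed

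\section{Convergence Result}\label{sec:proofs}
We use the notation and the standing assumptions of Section \ref{sec:conv}.

\subsection{Proof of Lemma \ref{lem:hide}}
By Danskin's theorem, the derivative of $\Eh F_{T,\lambda}(y-\hat s)$ in the direction from $T$ to $T'\in\mathcal T$ is $\Eh[f_{T'}(v)-f_T(v)]$. It is nonpositive at the maximizer. Taking $T'=a^{\otimes4}$ gives $\Eh(a^*v)^4\le\Eh f_T(v)\le18$ for unit $a$. Since $(18^{1/4}+8^{1/4})^4<200$,
\begin{equation}\label{eq:tame}
V,\quad V-Z\quad\text{and}\quad W\quad\text{are tame.}
\end{equation}
We also have $\lambda\nr{V-(Y-\hat S)}^2\le18$. On the inliers, $W-H=V-(Y-\hat S)+E$. Thus $\nr{W-H}\le\sqrt{18}\,\nu\delta+\eps\delta\le5\nu\delta$.

The matrix $H$ is $2\beta$-sparse. Applying \eqref{eq:spread} on its support gives
\begin{align*}
\nr{MW}^2&=r^{-1}\ip{H}{M^*MW}+r^{-1}\ip{M(W-H)}{MW}\\
&\le4(2\beta)^{1/4}\nr{H}\,\|M^*M\|_F+10\nu\delta\,\nr{MW}.
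\end{align*}
Now $\beta^{1/4}=\nu^2$, $\nr{H}\le C\delta$ and $\|M^*M\|_F\le2\|M\|_F$. Solving for $\nr{MW}$ gives \eqref{eq:hide}. \qed

\subsection{Proof of Lemma \ref{lem:descent}}
We first show that both thresholding operations do little harm.

\begin{lem}\label{lem:top}
Every $\tilde S$ satisfies $\nr{(\Top_\beta(\tilde S)-S)_{\cI}}\le(1+2\nu^4)\nr{(\tilde S-S)_{\cI}}$.
\end{lem}
\begin{proof}
Zeroing an entry outside the support of $S$ can only reduce the error. Assign each zeroed entry in the support of $S_{\cI}$ to a line in whose $\beta$-top it does not lie. This line is a row or an inlier column. Let it have length $\ell$, and let $w$ be the corresponding line of $(\tilde S-S)_{\cI}$.

The $\beta$-top of the line contains at least $\beta\ell/2$ inlier positions where $S$ vanishes. So each assigned entry of $\tilde S$ has square at most $2\|w\|^2/(\beta\ell)$. At most $\eps\ell$ entries are assigned to the line. Summing over rows and columns, the assigned entries have total energy at most $4(\eps/\beta)\|(\tilde S-S)_{\cI}\|_F^2$. Since $\eps/\beta=\nu^8$, the triangle inequality finishes the proof.
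\end{proof}

\begin{lem}\label{lem:code}
In a code step, $|\ip{R}{X_{\cI}}|\le C\xi\,\|(U-X)_{\cI}\|_F^2$.
\end{lem}
\begin{proof}
Assign each discarded inlier entry to a line in whose $(\theta+\xi)$-top it does not lie. Fix such a line, of length $\ell$, and let $w$ be the corresponding line of $(U-X)_{\cI}$. Let $s\le\tau$ be the largest magnitude of an entry of $U$ assigned to it. By (R1), the top of the line contains at least $\xi\ell/2$ inlier positions where $X$ vanishes. Hence $s^2\ell\le2\|w\|^2/\xi$.

Consider an assigned entry, with values $u$ in $U$ and $x$ in $X$. If $|x|>s/\xi^2$, then $|u-x|\ge|x|/2$ and $|ux|\le\xi^2x^2\le4\xi^2(u-x)^2$. If $0<|x|\le s/\xi^2$, then $|ux|\le s^2/\xi^2$. As $s/\xi^2\le\xi^4$, (R1) allows at most $2\xi^4\ell$ entries of the second kind. The line thus contributes at most $4\xi^2\|w\|^2+4\xi\|w\|^2$. Summing over lines proves the claim.
\end{proof}

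Now consider one completed iteration from an admissible pair. Let $p$ be the share of the total score that the inliers receive. Let $\tilde\Phi$ be the potential after the update but before $\Top_\beta$ is applied.

\paragraph{Moment step.} Put $y'_t=y_t-\hat s_t$. The problem that defines $v_t$ is strongly convex, so
\[
f_T(z_t)+\lambda\|z_t-y'_t\|^2\ge F_{T,\lambda}(y'_t)+\lambda\|z_t-v_t\|^2 .
\]
Summing over the inliers and using (R2), we get $\nr{W}^2\le\nr{H+E_{\cI}}^2-\nu^2\delta^2(18p-8)$. The new error is $(S-(Y-V))_{\cI}=W-E_{\cI}$, and $\nr{E}\le\eps\delta$. Hence
\begin{equation}\label{eq:step1}
\tilde\Phi\le\Phi-\nu^2\delta^2(18p-8)+C\eps\delta^2 .
\end{equation}

\paragraph{Code step.} The projection $\mathcal P$ does not increase the distance to $D_0^*$. Moreover $\|V\|\le4\sqrt r$ by \eqref{eq:tame}, and $\|A\|\le1$. So
\[
\tilde\Phi\le\Phi-2r^{-1}\ip{\bar R}{\Delta V+AH}+17\nr{\bar R}^2 .
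\]
On the inliers we have the identity
\[
\Delta V+AH=U-X+\Delta W-A(W-H).
\]
By Lemma \ref{lem:hide}, the last two terms have $\nr{\cdot}$-norm at most $C\nu\delta$. Outside $\cI$ we have $H=0$, and \eqref{eq:spread} gives $\nr{(\Delta V)_{\cI^c}}\le C\eps^{1/4}\delta\le C\nu\delta$. Next, $r^{-1}\ip{R}{U_{\cI}}=p\nr{R}^2$. Finally,
\begin{equation}\label{eq:UX}
\nr{(U-X)_{\cI}}\le\nr{\Delta Z}+\nr{AW}\le C\delta .
\end{equation}
Together with Lemma \ref{lem:code}, these bounds give
\[
r^{-1}\ip{R}{\Delta V+AH}\ge p\nr{R}^2-C\xi\delta^2-C\nu\delta\nr{R}.
\]
We substitute $\bar R=\nu^2\delta R/(\rho\nr{R})$ and use $\nr{R}>\rho\delta$ to obtain
\begin{equation}\label{eq:step2}
\tilde\Phi\le\Phi-\nu^2\delta^2\big(2p-C\xi/\rho^2-C\nu/\rho\big).
\end{equation}

\paragraph{Conclusion.} By Lemma \ref{lem:top}, applying $\Top_\beta$ adds at most $C\nu^4\delta^2$ to the potential. So by \eqref{eq:step1} and \eqref{eq:step2}, an iteration increases $\Phi$ by at most $9\nu^2\delta^2$. It decreases $\Phi$ by at least $\nu^2\delta^2/2$ if $p\ge1/2$. The first bound keeps $\Phi\le2\delta^2+9N\nu^2\delta^2\le50\delta^2$ throughout, so all iterates are admissible. If $p\ge1/2$ held in all $N$ iterations, the second bound would make $\Phi$ negative. \qed

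\subsection{Proof of Lemma \ref{lem:contract}}
At the returned triple, Lemma \ref{lem:hide} and \eqref{eq:tame} apply, and $\nr{R}\le\rho\delta$.

\paragraph{Step 1: few rows are left out.} Call row $j$ \emph{noisy} if $\nr{a_j^*W}>\xi\tau$, and let $k$ be the number of noisy rows. Applying \eqref{eq:hide} to these rows of $A$ gives $k\xi^2\tau^2\le C\nu^2\delta(\delta+\sqrt k)$. Since $\nu/(\xi\tau)=\xi^5$, this forces
\begin{equation}\label{eq:noisy}
k\le\rho^2\delta^2 .
\end{equation}

Call row $j$ \emph{accurate} if it is not noisy and $\|a_j-d_j\|\le\xi\tau$. At most $C\delta^2/(\xi\tau)^2$ rows are inaccurate. For an accurate row, Markov's inequality shows that at most $(\theta+\gamma+C\xi^2+\eps)r$ entries of $a_j^*V$ exceed $\tau$ in magnitude. So accurate rows are candidates.

By maximality, an accurate row outside $\cG$ has cosine larger than $1/2$ in magnitude with some row of $\cG$. That row must be inaccurate, and any one vector has such a cosine with at most four accurate rows. Hence
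\begin{equation}\label{eq:m}
m:=n-|\cG|\le C\delta^2/(\xi\tau)^2\le\delta^2/\nu^2\le\eps n .
\end{equation}

\paragraph{Step 2: the kept rows point to atoms.} Let $\cG_1$ be the set of rows in $\cG$ that are not noisy. For $j\in\cG_1$, the vector $D_0^*a_j$ is within $\xi^2$ of a coordinate axis. Otherwise (R5) would give at least $(\theta+\theta(1-\theta)/2-\xi^2-\eps)r$ entries of $a_j^*V$ of magnitude above $\tau$, and $j$ would not be a candidate. These axes are distinct, because $\|a_j\|\ge1/2$ and the cosines in $\cG$ are at most $1/2$ in magnitude.

We relabel so that each $j\in\cG_1$ points along the positive $j$-th axis. A row that does not already do so has $\|a_j-d_j\|\ge1/2$, so there are at most $C\delta^2$ such rows. The relabeling needs to change at most twice as many labels. Therefore $\|\Delta\|_F\le C\delta$ and \eqref{eq:UX} remain true.

For $j\in\cG_1$ we can now write $D_0^*a_j=c_je_j+k_j$, where $0.4\le c_j\le1$, $k_j\perp e_j$ and $\|k_j\|\le\xi^2$. Let $K$ have rows $k_j^*$ for $j\in\cG_1$ and zero rows otherwise. Then $\|K\|_F\le C\delta$.

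\paragraph{Step 3: most zeros of $X$ are discarded.} We use the following observation. Let $u$ and $x$ be corresponding lines of $U$ and $X$, of length $\ell$. Suppose that, for some $c\in[0.4,1]$, we have $|u-cx|\le\xi$ at all but $C\xi\ell$ positions. Then the $(\theta+\xi)$-top of $u$ contains at most $C\xi\ell$ zeros of $x$.

Indeed, at most $C\xi\ell$ zeros of $x$ have $|u|>\xi$, which settles the case where all top entries exceed $\xi$. In the other case the top contains every position with $|u|>\xi$. It then contains all but $C\xi\ell$ of the positions with $|x|>5\xi$. By (R1) there are at least $(\theta-7\xi)\ell$ of these, which leaves room for only $C\xi\ell$ others.

Let $P=\{(j,t):j\in\cG_1,\ t\in\cI,\ X_{jt}=0\}$. Let $P'$ be the set of discarded positions in $P$, and put $F=P\setminus P'$. For $j\in\cG_1$ and $t\in\cI$, we have $U_{jt}-c_jX_{jt}=k_j^*x_t+a_j^*w_t$. This has mean square at most $C\xi^4$, so the observation applies to row $j$. Since $j$ is a candidate, every entry outside the top of the row is discarded. Thus $F$ has at most $C\xi r$ positions in each row.

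\paragraph{Step 4: the two errors cannot cancel.} On $P$ we have
\[
U=KX+D_0^*H+D_0^*(W-H)+\Delta W ,
\]
and $U=R$ on $P'$. By Lemma \ref{lem:hide},
\begin{equation}\label{eq:sum}
\nr{(KX+D_0^*H)_{P'}}\le\rho\delta+C\nu\delta\le2\rho\delta .
\end{equation}
We claim that the two terms are almost orthogonal. For $t\in\cI$, entry $(i,t)$ of $D_0\,(KX)_P$ equals
\[
\sum_j(D_0)_{ij}\,\chi_{jt}\,(Kx_t)_j=(1-\theta)(D_0Kx_t)_i+\bar\chi_t^*M_ix_t,
\qquad (M_i)_{jl}:=(D_0)_{ij}K_{jl}.
\]
Here $\sum_i\|M_i\|_F^2=\|K\|_F^2$. Each row of $H$ has at most $2\beta r$ nonzero entries. So \eqref{eq:spread} and (R4) show that the restriction of $D_0\,(KX)_P$ to the support of $H$ has $\nr{\cdot}$-norm at most $C\beta^{1/4}\delta$. Also $\nr{(KX)_F}\le C\xi^{1/4}\delta$ by \eqref{eq:spread}. Hence
\[
r^{-1}\big|\ip{(KX)_{P'}}{D_0^*H}\big|\le C(\beta^{1/4}+\xi^{1/4})\delta^2\le C\rho^2\delta^2 .
\]
Expanding the square in \eqref{eq:sum} now gives
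\begin{equation}\label{eq:both}
\nr{(KX)_{P'}}^2+\nr{(D_0^*H)_{P'}}^2\le C\rho^2\delta^2 .
\end{equation}

In each row of $\cG_1$, the set $P'$ misses at most $C\xi r$ of the zeros of $X$. By (R3) and \eqref{eq:spread}, the first term of \eqref{eq:both} is at least $(\theta(1-\theta)-\gamma-C\sqrt\xi)\|K\|_F^2$. Therefore
\begin{equation}\label{eq:K}
\|K\|_F\le C\rho\delta .
\end{equation}

\paragraph{Step 5: the corruptions.} Let $\mathcal L$ be the set of inliers with $\|u_t-x_t\|^2>\nu^2n$. By \eqref{eq:UX}, $|\mathcal L|\le C\delta^2r/(\nu^2n)$.

Let $t\in\cI\setminus\mathcal L$. At most $\nu^2n/\tau^2=\tau^2n$ entries of $u_t-x_t$ exceed $\tau$ in magnitude, so the observation of Step 3 applies to column $t$. A zero of $x_t$ that is not discarded either has $|U_{jt}|>\tau$ or lies in the top of the column. So there are at most $C\xi n$ of them. By (R1), \eqref{eq:noisy} and \eqref{eq:m}, the set $\{j:(j,t)\in P'\}$ has at least $(1-\theta-C\xi)n\ge(1-\theta)n/2$ elements.

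Since $\|h_t\|_0\le2\beta n\le\alpha n$, we may apply \eqref{eq:up} to this set. Summing over $t$ and using \eqref{eq:both} gives $\nr{H_{\cI\setminus\mathcal L}}\le C\rho\delta$. This is the first claim.

\paragraph{Step 6: the dictionary.} Let $J$ be the complement of $\cG$, and let $D_{\cG}$ and $D_J$ consist of the corresponding columns of $D_0$. After normalization, a row $j\in\cG_1$ is within $C\|k_j\|$ of $d_j$, and a noisy row is within $2$ of $d_j$. By \eqref{eq:noisy} and \eqref{eq:K},
\[
\|A_1-D_{\cG}^*\|_F\le C\rho\delta .
\]
If $m=0$ we are done. Otherwise, $BA_1^*=0$ gives $\|BD_{\cG}\|_F\le C\rho\delta$. The singular values $s_i\le1$ of the square matrix $BD_J$ satisfy $\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|BD_{\cG}\|_F^2$. Thus $Q=\Polar(BD_J)$ satisfies $\|B-QD_J^*\|_F\le C\rho\delta$.

By \eqref{eq:m}, $\|B\|_F=\sqrt m\le\delta/\nu$. So \eqref{eq:spread}, \eqref{eq:hide} and \eqref{eq:tame} give
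\begin{align*}
\nr{BV-QX^J}&\le\nr{(B-QD_J^*)Z}+\nr{BW}+\nr{B(V-Z)_{\cI^c}}\\
&\le C\rho\delta+C\sqrt\nu\,\delta+C\eps^{1/4}\delta/\nu\le C\rho\delta .
\end{align*}
Also $\gamma m\le\rho^2\delta^2$. By Lemma \ref{lem:relax}, the output $\hat Q$ of $\textsc{Relax}(BV)$ satisfies $\dist(\hat Q,Q)\le C\rho\delta$. Hence $\hat Q^*B$ is within $C\rho\delta$ of $D_J^*$, up to a signed permutation of its rows. This proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
Assume that $X$ is regular, and take $C_0\ge\eps^{-5}$, so that $\sigma\le\eps^5\sqrt n$. There are $O(\log(\sqrt n/\sigma))$ rounds. We use enough Gaussian draws that the failure probabilities of all calls to \textsc{Relax} add up to at most $1/(2r)$.

\paragraph{Initialization.} The matrix $\hat S_0$ is a best approximation of $Y$ with at most $\vartheta r$ nonzero entries per row. Thus $\|Y-\hat S_0\|_F\le\|Y-S\|_F$, which is equivalent to $\|\hat S_0-S\|_F^2\le2\ip{\hat S_0-S}{Z+E}$. By \eqref{eq:spread},
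\[
\nr{\hat S_0-S}\le8(2\vartheta)^{1/4}\sqrt n+2\sigma\le C\eps^5\sqrt n .
\]
Lemma \ref{lem:relax} then gives $\dist(A^*,D_0)\le C\eps^5\sqrt n$.

\paragraph{The invariant.} Let $\mathcal O$ consist of the samples with more than $\eps n$ corrupted entries, together with the sets $\mathcal L$ from all completed rounds. At all times,
\[
|\mathcal O|\le\frac{\vartheta r}{\eps}+\frac{Cr}{\nu^2n}\sum_{i\ge0}4^{-i}\eps^8n\le\eps^2r .
\]
Let $\cI$ be the set of samples that are neither in $\mathcal O$ nor deleted. As long as \textsc{Repair} has failed at most $8\eps^2r$ times in total, we have $|\cI^c|\le(1+8N)\eps^2r\le\eps r$. So $\cI$ is a valid set of inliers.

We claim that before and after each round, up to relabeling, $A$ is orthogonal, $\hat S$ is $\beta$-sparse, and
\begin{equation}\label{eq:inv}
\|A-D_0^*\|_F\le\delta,\qquad\nr{(\hat S-S)_{\cI}}\le\delta .
\end{equation}
Initially this follows from the bounds above and Lemma \ref{lem:top}. Deleting samples preserves \eqref{eq:inv}. By Lemma \ref{lem:descent}, a successful call to \textsc{Repair} returns an admissible pair. Lemma \ref{lem:contract} then gives \eqref{eq:inv} with $\delta/2$ in place of $\delta$, because $C\rho\le1/2$.

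\paragraph{The number of failures.} A deleted sample has zero columns in $Y,\hat S,V$ and $R$ from then on, so its score is zero. Consider a failed call. By Lemma \ref{lem:descent}, in one of its iterations more than half of the score lies on undeleted members of $\mathcal O$. The marks do not influence the iterates within a call. So, conditionally on the past, each failure deletes a new member of $\mathcal O$ with probability at least $1/2$.

This can happen at most $\eps^2r$ times. By Hoeffding's inequality, the number of failures reaches $\lfloor8\eps^2r\rfloor$ with probability at most $e^{-\eps^2r}\le1/(2r)$.

\paragraph{Output.} With probability at least $1-r^{-1}$, the invariant therefore holds until the loop ends with $\delta<\sigma/\eps$. This gives the bound on $\hat D$. On $\cI$ we have $\hat X-X=\Delta Z+A(E+H)$, which has $\nr{\cdot}$-norm at most $C\sigma/\eps$. Also $|\cI|\ge(1-\eps)r\ge0.99r$.

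Every failure deletes a sample, so there are at most $r+O(\log(\sqrt n/\sigma))$ calls to \textsc{Repair}. Each call has at most $N$ iterations. The running time is therefore polynomial. \qed

\section{Technical Lemmas}\label{sec:tech}
\begin{lem}\label{lem:regular}
If $C_0n^2\log n\le r\le e^{n/C_0}$ and $C_0$ is large enough, then $X$ is regular with probability at least $1-r^{-1}$.
\end{lem}
\begin{proof}
We use two standard facts about a vector $\psi=\psi(x)$ of dimension at most $n^2$.

(a) If $\|\psi\|\le C(n+\|x\|^2)$ and $\|\E\psi\psi^*\|\le C$, then $\|\Eh\psi\psi^*-\E\psi\psi^*\|\le\gamma$ with probability at least $1-r^{-3}$. To see this, truncate to $\|x\|^2\le4n$. With probability at least $1-re^{-n/2}$ no sample is affected, and the mean changes by at most $Cn^2e^{-n/4}$. The truncated summands have norm and matrix variance at most $Cn^2$. By the matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp}, a deviation of $\gamma/2$ has probability at most $2n^2\exp(-c\gamma^2r/n^2)$.

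(b) With probability at least $1-r^{-3}$, the empirical frequencies of all events $\{|\ip{a}{\psi}|>s\}$ are within $\gamma$ of their probabilities. Indeed, these events form a class of VC dimension $O(n^2)$. The expected largest deviation is thus $O(n/\sqrt r)$ \cite[Theorem 8.3.23]{vershynin}, and the bounded differences inequality applies.

\paragraph{(R1).} Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the magnitudes in each of the $n+r$ lines, and use $\mathbb P(0<|x_j|\le s)\le s$. The failure probability is at most $2(n+r)e^{-n\gamma^2/2}\le r^{-3}$.

\paragraph{(R2).} Put $\Gamma_0=xx^*-\theta I$. Its covariance has norm $\max(2\theta^2,3\theta-\theta^2)\le2$. For $T\in\mathcal T$, symmetry gives $\ip{I}{T[I]}=\tr T=1$. Hence $f_T(x)\le2\ip{\Gamma_0}{T[\Gamma_0]}+2$. By (a), $\Eh f_T(x)\le2(2+\gamma)+2\le8$.

\paragraph{(R3) and (R6).} Apply (a) to $\psi=\chi_jx$ for each $j$, and to $\psi=\Gamma$. For (R3), note that $\E\chi_j(k^*x)^2=\theta(1-\theta)\|k\|^2$ when $k_j=0$.

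\paragraph{(R4).} Let $\|M\|_F=1$ and $g=\bar\chi^*Mx$, a linear function of $\psi=\bar\chi\otimes x$. Given $\chi$, the variable $g$ is Gaussian with variance at most $\|M^*\bar\chi\|^2$. The entries of $\bar\chi$ are independent, centered and bounded. So Minkowski's inequality gives
\[
\E g^4\le3\Big(\sum_l\big(\E(M^*\bar\chi)_l^4\big)^{1/2}\Big)^2\le C .
\]
Put $L=\beta^{-1/2}$. Uniformly in $M$, (a) gives $\Eh g^2\le\E g^2+\gamma$. Integrating (b) over levels gives $\Eh\min(g^2,L)\ge\E\min(g^2,L)-L\gamma$. So for $|I|\le2\beta r$,
\[
\frac1r\sum_{t\in I}g_t^2\le2\beta L+\Eh\big[g^2-\min(g^2,L)\big]\le2\beta L+\frac{\E g^4}{L}+(1+L)\gamma\le C\sqrt\beta .
\]

\paragraph{(R5).} Sort the entries of $a$ by magnitude and assign them alternately to two groups. Each group has squared norm $w\ge\xi^4/2$. For one group, let $\Lambda$ be the sum of $a_j^2$ over its indices with $x_j\ne0$. Then $\E\Lambda=\theta w$ and $\E\Lambda^2\le\theta w^2$. By the Paley--Zygmund inequality, $\Lambda>\rho\theta w$ with probability at least $(1-\rho)^2\theta$.

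The two groups are independent. So with probability at least $\theta+\theta(1-\theta)-4\rho$, the variance of $a^*x$ given $\chi$ is at least $\rho\theta\xi^4/2$. In that case $|a^*x|\le2\tau$ has conditional probability at most $C\tau/(\sqrt\rho\,\xi^2)\le\rho$. Now apply (b) with $\psi=x$.

A union bound over these $O(n)$ events completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
Fix a unit vector $h$. Then $D_0^*h$ is distributed as $g/\|g\|$, with $g$ standard Gaussian. We have $\|g\|\le2\sqrt n$ except with probability $e^{-n/2}$. Let $k=\lceil(1-\theta)n/2\rceil$. For a set $J$ of size $k$, a volume bound gives $\mathbb P(\|g_J\|\le4\alpha\sqrt n)\le(10\alpha/\sqrt{1-\theta})^k$. There are at most $2^n$ such sets. So for small $\alpha$, with probability at least $1-2e^{-n/2}$, we have $\|(D_0^*h)_J\|\ge2\alpha$ for all of them.

The unit vectors with at most $\alpha n$ nonzero entries have an $\alpha$-net of size at most $(3e/\alpha^2)^{\alpha n}\le e^{n/4}$. A union bound over the net and the triangle inequality give \eqref{eq:up}.
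\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Choose $\lfloor n/m\rfloor\ge2/\vartheta$ disjoint blocks of $m$ rows, and assign them cyclically to the samples. For almost every $D_0$, all its $m\times m$ submatrices are invertible. So there is a vector $s_t$, supported on the block of sample $t$, with $\ip{d_j}{s_t}=-X_{jt}$ for $j\le m$. Each row is used at most $\vartheta r/2+1\le\vartheta r$ times, so $S$ is $\vartheta$-sparse.

Let $A$ be a global maximizer. Let $O$ be a Haar-distributed orthogonal map of $\mathrm{span}(d_1,\dots,d_m)$, extended by the identity on the complement. Then $OY=Y$, so $AO$ is also a global maximizer. Put $Q=AOD_0$. Each of the first $m$ columns of $Q$ is uniform on the unit sphere of an $m$-dimensional subspace. If $P$ is the projection onto this subspace, the expected sum of the fourth powers in such a column is $3\sum_iP_{ii}^2/(m(m+2))\le3/m$. Hence some $O$ has $\sum_{i,j}Q_{ij}^4\le n-m+3$.

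On the other hand, $s^4\ge1-4(1-s)$ for all real $s$. Applying this to the diagonal of $Q\Pi$ gives $\sum_{i,j}Q_{ij}^4\ge n-2\|Q\Pi-I\|_F^2$ for every $\Pi\in\mathrm{SP}(n)$. Thus $\dist((AO)^*,D_0)^2\ge(m-3)/2$.
\end{proof}

\end{document}
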